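# Randomized confidence sets with exact or nearly optimal coverage for bounded high-dimensional spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately a confidence set can be calibrated for the common mean of a bounded, high-dimensional random field observed at arbitrary sites. A spatial multiplier subsample bootstrap is randomized, and its level is corrected by a recursion that combines Stein's equation with the jackknife. Let $N$ be the effective sample size, and let $\theta(a)$ measure how well an observation can be predicted from sites more than $a$ away. The resulting set has coverage error at most $\sqrt N\,\theta(N^{1/(2d)})$, up to logarithmic factors inside and outside $\theta$. In particular, its coverage is exactly nominal in finite samples when the range of dependence is below that distance. The bound needs no stationarity, symmetry, smoothness or nondegeneracy. The set is a product of intervals except with a probability smaller than every power of $N$. Under additional covariance and $\beta$-mixing conditions it has the size of the oracle intervals, with $\log p$ as large as a small power of $N$. For designs that fill a cube and polynomially growing $p$, a lower bound shows that the error is optimal over the classes defined by $\theta$, up to logarithmic factors in the same two places.

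*Key words and phrases:* Coverage error, exact inference, high-dimensional data, irregular spacing, jackknife, Stein's method, subsample bootstrap.

## 1. Introduction

Environmental and climate studies often record many variables at scattered stations and call for confidence statements about all the means at once. The critical value depends on unknown dependence across both space and coordinates, so it is usually obtained by resampling.

For irregularly spaced data, Lahiri and Zhu (2006) developed a block bootstrap in fixed dimension. Kurisu et al. (2024) extended the dependent wild bootstrap of Shao (2010) to high-dimensional fields. Li and Zhang (2026) introduced spatial subsample bootstraps (SSBs), which reweight or resample local statistics. Their theory assumes approximate stationarity and a nearly uniform design, and its error bound decreases more slowly than $n^{-1/12}$. In their simulations, skewness combined with stronger dependence causes undercoverage for every method considered. This raises the question of which part of the coverage error belongs to the method and which part belongs to the problem.

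The classical way to reduce the error uses Edgeworth expansions. For i.i.d. data in fixed dimension, each bootstrap iteration removes a further term (Beran, 1987; Hall and Martin, 1988). Refinements for stationary time series were obtained by Götze and Künsch (1996) and Lee and Lai (2008). For independent high-dimensional vectors with Stein kernels, Koike (2024) proved second-order accuracy of a double wild bootstrap. A separate literature gives asymptotically efficient sets for independent data whose finite-sample coverage is at least nominal (Romano and Wolf, 2000; Austern and Mackey, 2022; Ramdas and Martinez-Taboada, 2026). We know of no earlier construction that combines exactly nominal coverage with oracle size for general bounded fields of finite range.

We show that for bounded data the unavoidable error is governed by the dependence at a single scale. In a cube of side $\lambda$, that scale is $\sqrt\lambda$. Skewness, discreteness, nonstationarity and dependence at shorter distances can all be corrected for.

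There are three contributions. First, we construct a randomized confidence set whose coverage error is bounded by a multiple of one dependence coefficient, with no other remainder (Theorem 1). Second, we prove that it has oracle size under covariance and mixing conditions (Theorem 2). Third, we prove a lower bound for all procedures of oracle size (Theorem 3). For example, suppose that the design fills the cube, $p$ grows polynomially, and the coefficient decays like $a^{-\eta}$ with $\eta>d$. Then the optimal error is $\lambda^{(d-\eta)/2}$ up to logarithms, however large $\eta$ is, and it is attained by simultaneous intervals (Corollary 1).

Section 2 formulates the problem and Section 3 gives the construction. Sections 4 and 5 state the upper and lower bounds. Section 6 discusses limitations, and the Appendix contains the proofs.

**Notation.** For a vector, matrix or array, $\|\cdot\|_1$ is the sum and $\|\cdot\|_\infty$ the maximum of the absolute entries. The array of $i$th derivatives in the variable $t\in\mathbb R^p$ is $\nabla^i$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Distances between sites are measured by $\|\cdot\|_\infty$. The vector of ones is $\mathbf 1$.

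## 2. Problem description and sampling design

### 2.1 Problem description

We observe $Y_i=Y(s_i)\in\mathbb R^p$ at sites $s_1,\dots,s_n\in\mathbb R^d$. The observations have common mean $\mu$ and sample mean $\bar Y$. Fix $\alpha\in(0,1)$. The coverage error of a possibly randomized set $\mathcal C$ is
$$\operatorname{err}(\mathcal C)=|P(\mu\in\mathcal C)-(1-\alpha)|.$$

A coin toss between $\mathbb R^p$ and $\emptyset$ has no error, so a requirement on size is needed. Let $G$ be the distribution function of $\|Z\|_\infty$ for $Z\sim N(0,\operatorname{Cov}\bar Y)$. The oracle intervals of level $a$ form the set
$$\mathcal B(a)=\{\nu:\|\bar Y-\nu\|_\infty\le G^{-1}(a)\}.$$
A sequence of sets has *oracle size* if, for every small $\epsilon>0$,
$$P\{\mathcal B(1-\alpha-\epsilon)\subset\mathcal C\subset\mathcal B(1-\alpha+\epsilon)\}\to1. \tag{2.1}$$
Any bootstrap that estimates $G$ consistently in Kolmogorov distance has this property.

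We measure dependence by
$$\theta(a)=\max_{i}E\big\|E[\,Y_i-\mu\mid Y_l:\|s_l-s_i\|_\infty>a\,]\big\|_\infty .$$
This is a projective coefficient of the kind used by Dedecker (1998). Let $\beta_n(a)$ be the largest $\beta$-mixing coefficient between the observations on two sets of sites more than $a$ apart. For data in $[-1,1]^p$ we have $\theta(a)\le2\beta_n(a)$. The coefficient $\theta$ restricts conditional means only, so variances may be dependent at any range.

### 2.2 The sampling design

The sites are deterministic and arbitrary. Random sites that are independent of the field are handled by conditioning. The design enters only through
$$N=n\Big/\max_{k\in\mathbb Z^d}\#\{i:s_i\in k+[0,1)^d\}.$$
Suppose that at least a constant multiple of $\lambda^d$ sites are drawn independently from a density bounded by $C\lambda^{-d}$ on a cube of side $\lambda$. Chernoff's bound then gives $N\ge c\lambda^d/\log\lambda$ with probability tending to one. The density need not be close to uniform.

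## 3. Methodology

Let $K$ be the absolute constant fixed in Section A.2. The procedure has one tuning parameter, an even integer $q$. We require
$$q\ge\max\Big\{\log p,\ 2d+2,\ \frac3\alpha,\ \frac3{1-\alpha}\Big\},\qquad m=\lceil q^K\sqrt N\rceil,\qquad r=\Big\lfloor\Big(\frac{N}{mq^{d+1}}\Big)^{1/d}\Big\rfloor\ge1. \tag{3.1}$$
The typical choice of $q$ is a power of $\ell=\log(pN)$.

### 3.1 Design of separated subsample statistics

*Step 1 (Corridors).* For $a\in\{0,\dots,q-1\}$, discard a site if one of its coordinates $y$ has $\lfloor y/r\rfloor\equiv a \pmod q$. Each site is discarded for at most $d$ values of $a$, so we can choose an $a$ that discards at most $dn/q$ sites. The other sites lie in cubes of side $(q-1)r$. Sites in different cubes are more than $r$ apart, and each cube holds at most $n/(qm)$ sites.

*Step 2 (Balanced subsamples).* Assign the cubes one at a time to whichever of $m$ groups currently has fewest sites. The group sizes differ by at most $n/(qm)$. Hence the index sets $I_1,\dots,I_m$ satisfy
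$$\big|\,m|I_v|/n-1\big|\le(d+1)/q\le1/2. \tag{3.2}$$

*Step 3 (Subsample means).* Put
$$x_v=\frac1{|I_v|}\sum_{i\in I_v}Y_i,\qquad \bar x=\frac1m\sum_{v}x_v,\qquad \sigma^2=\frac1N+\frac1{m^3}\sum_{u,v}\|x_u-x_v\|_\infty^2 .$$

### 3.2 A randomized multiplier subsample bootstrap

All auxiliary variables below are conditionally independent given the data. With standard normal $e_v$ and standard exponential $\xi_0^*,\dots,\xi_p^*$, define
$$T^*=\frac{\sum_v e_v(x_v-\bar x)}{\sqrt{m(m-1)}},\qquad M^*=\max\Big\{\frac{\sigma/q}{(\xi_0^*)^{1/q}},\ \max_{j\le p}\frac{|T_j^*|}{(\xi_j^*)^{1/q}}\Big\}.$$

Let $\Delta\in[-1/q,1/q]$ be the statistic defined in (3.7) below. Draw a sign $\zeta=\pm1$ with mean $q\Delta$. Draw $V$ from the density proportional to $\exp\{-1/(1-y^2)\}$ on $(-1,1)$, and write $\Psi$ for its distribution function. Let $\hat c$ be the bootstrap quantile of $M^*$ at level $1-\alpha+(\zeta+V)/q$. With new standard exponential variables $\xi_0,\dots,\xi_p$, set
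$$\hat{\mathcal C}=\prod_{j=1}^p\big[\bar x_j-\hat c\,\xi_j^{1/q},\ \bar x_j+\hat c\,\xi_j^{1/q}\big] \tag{3.3}$$
if $\sigma/q\le\hat c\,\xi_0^{1/q}$, and $\hat{\mathcal C}=\emptyset$ otherwise.

Some randomization is unavoidable, because a nonrandomized set covers the mean of a constant field with probability zero or one.

### 3.3 The correction of the level

Give the subsamples weights $z\in[0,1]^m$ with $|z|=\sum_vz_v>0$, and let $z^v$ be $z$ with its $v$th entry set to zero. With $\varpi=(m-1)/m$, define
$$\bar x(z)=\frac{\sum_vz_vx_v}{|z|},\qquad h_v=h_v(z)=\frac{x_v-\bar x(z)}{m-1},\qquad \Sigma(z)=\varpi\sum_vz_vh_vh_v^\top,$$
$$\sigma(z)^2=\frac1N+\frac1{m^3}\sum_{u,v}z_uz_v\|x_u-x_v\|^2_\infty,\qquad W(t,z)=\log\Big\{\Big(\frac{\sigma(z)}q\Big)^q+\sum_jt_j^q\Big\}.$$

In this subsection expectations are taken with the data fixed. Let $Z_z\sim N(0,\Sigma(z))$, and let $\gamma$ be an independent variable with distribution function $\Gamma(y)=\exp(-e^{-y})$. Write $\Phi_z(y)=E\,\Gamma(y-W(Z_z,z))$ for the distribution function of $W(Z_z,z)+\gamma$. Put
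$$F_\pm(t,z)=E\,\Psi\big(q(1-\alpha)\pm1-q\,\Phi_z(W(t,z)+\gamma)\big),\qquad F_0=\frac{F_++F_-}2,\qquad H=\frac{q(F_+-F_-)}2 .$$

For a smooth function $F(t,z)$, define its Gaussian mean and its Stein solution by
$$\mathcal PF(z)=EF(Z_z,z),\qquad \mathcal SF(t,z)=\int_0^1E\,\nabla F\big(\tau t+\sqrt{1-\tau^2}Z_z,\,z\big)\,d\tau. \tag{3.4}$$
Fix a bounded function $\chi$ with $\chi(y)=y$ on $[-2,2]$ and $|\chi^{(k)}|\le(Ck^2)^k$, and apply it to vectors entrywise. One choice is $\chi(y)=y\Psi(3-y)\Psi(3+y)$, since $\Psi$ obeys derivative bounds of the same form. With $g=\mathcal SF$, define the jackknife remainder
$$\mathcal RF=-\sum_vz_v\Big(\varpi h_v+\frac{\chi(t)}{|z|}\Big)^{\!\top}\varepsilon_v,\qquad \varepsilon_v=g(t-h_v,z^v)-g(t,z)+(h_v^\top\nabla)g(t,z). \tag{3.5}$$
The correction is obtained from the linear recursion
$$F_{k+1}=\mathcal RF_k-(\mathcal P\mathcal RF_k)\,H,\qquad k=0,\dots,q-1, \tag{3.6}$$
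$$\Delta=-\sum_{k=0}^{q-1}\mathcal P\mathcal RF_k(\mathbf 1). \tag{3.7}$$

A final modification removes the residual $F_q$. Let $\omega=q^{-q}$. With probability $1-\omega$ take $\tilde{\mathcal C}=\hat{\mathcal C}$. Otherwise draw $U$ uniformly on $[0,1]$ and take
$$\tilde{\mathcal C}=\big\{\nu:\ U\le1-\alpha-(\omega^{-1}-1)F_q(\bar x-\nu,\mathbf 1)\big\}. \tag{3.8}$$

### 3.4 Connection to existing approaches

The vector $T^*$ is a Gaussian multiplier statistic like that of Li and Zhang (2026), with separated subsamples in place of overlapping windows. Corridors are Bernstein's classical blocking device, and composition with $\Phi_z$ is the prepivoting of Beran (1987).

The solution (3.4) is due to Barbour (1990) and Götze (1991). Deleting a neighborhood in Stein's identity underlies the limit theorems of Bolthausen (1982) and Comets and Janžura (1998). Barbour (1986) iterated Stein's equation to obtain expansions. Unbiased estimators of zero of the form in (4.1) below were studied for i.i.d. data by Hoeffding (1977).

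The difference here is that the iteration is carried out on the data, before any expectation over the sample is taken. No population moment appears in it, which is why stationarity is not needed.

## 4. Theoretical validity

### 4.1 Assumptions

**Assumption 1.** $Y_i\in[-1,1]^p$ and $EY_i=\mu$ for all $i$.

**Assumption 2.** For fixed $c,C>0$,
$$\max_{i,j}\sum_l|\operatorname{Cov}(Y_{ij},Y_{lj})|\le Cn/N,\qquad \min_j\operatorname{Var}(\bar Y_j)\ge c/(N\ell).$$

**Assumption 3.** $n^2\beta_n(N^{1/(5d)})\to0$.

The coverage bound uses only Assumption 1. The first part of Assumption 2 holds when the covariances have a summable envelope over unit cells. If $n$ is polynomial in $N$, Assumption 3 follows from $\beta_n(a)\le N^{C}a^{-\eta}$ with $\eta$ large enough. The covariance matrix of $\bar Y$ may be singular.

### 4.2 Main results

The key step is an identity that holds for every data set.

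**Proposition 1.** *Assume (3.1) and let $x_1,\dots,x_m\in[-1,1]^p$. Then $|\Delta|\le1/q$ and $\sup_t|F_q(t,\mathbf 1)|\le q^{-2q}$. Moreover, for every $\nu\in[-1,1]^p$,*
$$P(\nu\in\hat{\mathcal C}\mid\text{data})=1-\alpha+\frac1m\sum_{v=1}^m(x_v-\nu)^\top g_v+F_q(\bar x-\nu,\mathbf 1), \tag{4.1}$$
*where $g_v$ is a function of $\nu$ and $(x_u)_{u\ne v}$ only, and $\|g_v\|_1\le q^K\sqrt N$.*

*Proof.* See Section A. □

**Theorem 1.** *Under Assumption 1 and (3.1),*
$$\operatorname{err}(\tilde{\mathcal C})\le q^K\sqrt N\,\theta(r),\qquad \operatorname{err}(\hat{\mathcal C})\le q^K\sqrt N\,\theta(r)+q^{-2q}.$$
*In particular, $P(\mu\in\tilde{\mathcal C})=1-\alpha$ for every $r$-dependent field satisfying Assumption 1.*

*Proof.* Every site of $I_v$ is more than $r$ from the sites of the other groups. By Jensen's inequality,
$$E\big\|E[x_v-\mu\mid x_u,\,u\neq v]\big\|_\infty\le\theta(r).$$
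Hence $|E(x_v-\mu)^\top g_v|\le q^K\sqrt N\theta(r)$. Taking expectations in (4.1) at $\nu=\mu$ gives the second bound.

The threshold in (3.8) is within $q^{-q}$ of $1-\alpha$, so it lies in $[0,1]$. The two terms containing $F_q$ therefore cancel, and
$$P(\mu\in\tilde{\mathcal C}\mid\text{data})=1-\alpha+\frac{1-\omega}m\sum_v(x_v-\mu)^\top g_v .$$
This gives the first bound. □

**Remark 1.** The proof uses only boundedness and the definition of $\theta$ relative to a point $\mu\in[-1,1]^p$. Suppose that the data are unbounded with $Ee^{|Y_{ij}|/D}\le2$ for a known $D$. Clip them at $\pm bD$, where $b\ge1$, and divide by $bD$. The coverage bounds then hold with $\theta(r)/(bD)+2pe^{-b}$ in place of $\theta(r)$.

The calibration costs nothing to first order.

**Theorem 2.** *There is $c_0=c_0(d)>0$ with the following property. If Assumptions 1–3 hold, $N\to\infty$ and $\ell^7\le q\le N^{c_0}$, then (3.1) holds eventually, and $\hat{\mathcal C}$ and $\tilde{\mathcal C}$ have oracle size.*

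*Proof.* See Section B. □

## 5. The optimal coverage error

For a nonincreasing function $\bar\theta$, let $\mathcal M(\bar\theta)$ be the class of laws satisfying Assumption 1 with $\theta(a)\le\bar\theta(a)$ for all $a\ge1$. Let $P_\delta$ be the law under which the field equals $\pm\mathbf 1$ on each unit cell, with independent signs of mean $\delta$.

**Theorem 3.** *Let the sites lie in $[0,\lambda)^d$. Let $\mathcal C$ be any randomized confidence set with $P_\delta(0\in\mathcal C)\le(1-\alpha)/2$ for some $\delta\in(0,1)$. If a positive integer $R$ satisfies $\delta\lceil\lambda/R\rceil^d\le(1-\alpha)/4$, then*
$$\sup_{\mathcal M(\bar\theta)}\operatorname{err}(\mathcal C)\ge\frac{1-\alpha}8\min\Big\{1,\frac{\bar\theta(R)}{2\delta}\Big\}.$$

*Proof.* See Section C. □

**Corollary 1.** *Let $\lambda\to\infty$, with sites in $[0,\lambda)^d$, $N\ge c\lambda^d/\log\lambda$ and $p\le\lambda^\iota$ for fixed $c,\iota>0$. Let $q$ be the smallest even integer exceeding $\ell^7$. There is a constant $C$ such that the following statements hold for all large $\lambda$ and every $\bar\theta$.*

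*(i) The set $\tilde{\mathcal C}$ satisfies*
$$\sup_{\mathcal M(\bar\theta)}\operatorname{err}(\tilde{\mathcal C})\le\ell^{C}\lambda^{d/2}\,\bar\theta\big(\ell^{-C}\sqrt\lambda\big).$$
*The intervals $\hat{\mathcal C}$ obey the same bound plus a term smaller than every power of $\lambda$.*

*(ii) Every procedure $\mathcal C$ that has oracle size whenever Assumptions 1–3 hold satisfies*
$$\sup_{\mathcal M(\bar\theta)}\operatorname{err}(\mathcal C)\ge\frac{1-\alpha}8\min\big\{1,\ \ell^{-1}\lambda^{d/2}\,\bar\theta\big(\ell\sqrt\lambda\big)\big\}.$$

*Proof.* See Section C. □

**Remark 2.** The corollary gives the following optimal errors.

| Dependence | Optimal coverage error |
|---|---|
| $\bar\theta(a)=a^{-\eta}$, $\eta>d$ | $\lambda^{(d-\eta)/2}$, up to logarithms |
| $\bar\theta(a)=\exp(-a^{\kappa})$, $\kappa>0$ | $\exp(-\lambda^{\kappa/2+o(1)})$ |
| Range at most $\ell^{-C}\sqrt\lambda$ | zero |
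| Range above $\ell\sqrt\lambda$ | bounded away from zero |

## 6. Concluding remarks

The results identify the attainable accuracy but do not yet give a practical algorithm. The constant $K$ is large, and (3.7) involves jackknife sums nested to depth $q$.

Three other restrictions should be noted. Exactness requires a known bound on the data. The intervals are centered at $\bar x$, which agrees with $\bar Y$ only asymptotically. Finally, the lower bound concerns the classes $\mathcal M(\bar\theta)$, and smaller classes, such as those defined by $\beta$-mixing between large sets, may admit smaller errors.

## Appendix

### A. Proof of Proposition 1

The data are fixed throughout. We may assume $K\ge10$, and (3.1) gives $q\ge6$.

#### A.1 Derivative bounds

Define
$$w_v=\frac1m+\frac1{m^3\sigma^2}\sum_u\|x_u-x_v\|_\infty^2,\qquad w^D=\prod_{v\in D}w_v .$$
Since $m\sigma\ge q^K$ and $\|x_u-x_v\|_\infty\le2$,
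$$\sum_vw_v\le2,\qquad \frac1m\le w_v\le5q^{-K},\qquad \sigma\le2. \tag{A.1}$$

For $B\subset\{1,\dots,m\}$, let $Q_B$ be the face of $[0,1]^m$ on which $z_u=1$ for all $u\notin B$. We use only faces with $|B|\le3q$. On these, $|z|/m$ and $\sigma(z)^2/\sigma^2$ lie in $[1/2,1]$.

Write $\partial_D=\prod_{v\in D}\partial/\partial z_v$, so that no weight is differentiated twice. Call $(i,D,z)$ *$J$-admissible* if $i+2|D|\le J$ and there is a set $B\supset D$ with $|B|\le J$ and $z\in Q_B$.

Call a real function $f(t,z)$ *mild* if, for an absolute constant $c$, we have $|f|\le q^c$ on these faces and
$$\|\nabla^i\partial_Df(t,z)\|_1\le q^{c(i+|D|)}\sigma^{-i}w^D \tag{A.2}$$
for all $t$ and all $3q$-admissible triples with $i+|D|\ge1$. An array is mild if its entries are mild with a common $c$.

The Leibniz and Faà di Bruno formulas of order $k\le3q$ have at most $q^{2k}$ terms. Thus sums and products of two mild functions are mild. Likewise, $\varphi(f)$ is mild if $f$ satisfies (A.2) and $|\varphi^{(k)}|\le q^{c(k+1)}$ on its range for $0\le k\le3q$.

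We also need the derivatives of
$$\mathcal TF(t,z)=EF\big(\tau t+h(z)+\sqrt{1-\tau^2}Z_z,\,z\big),\qquad 0\le\tau\le1.$$
Gaussian interpolation, which remains valid for singular covariances, gives
$$\partial_D\mathcal TF=\sum_{D_0\subset D}\ \sum_{\Pi}\ \mathcal T\Big[\prod_{D'\in\Pi}\Big((\partial_{D'}h)^\top\nabla+\frac{1-\tau^2}2\langle\partial_{D'}\Sigma,\nabla^2\rangle\Big)\partial_{D_0}F\Big], \tag{A.3}$$
where $\Pi$ ranges over the partitions of $D\setminus D_0$. Each block $D'$ trades at least one derivative in $z$ for at most two in $t$, so admissibility is preserved. Consequently, once $\Sigma/\sigma^2$ is known to be mild, integrating a mild function against the law of $Z_z$ gives a mild function.

**Lemma 1.** *The functions $m/|z|$, $\chi(t)$, $mh_v$, $h_v/(\sigma\sqrt{w_v})$, $\Sigma/\sigma^2$, $F_0$ and $H$ are mild.*

*Proof.* The functions $|z|/m$ and $\sum_uz_ux_u/m$ are bounded and linear, and their derivatives in $z_u$ are at most $1/m\le w_u$. This proves the claim for $m/|z|$ and $mh_v$. The claim for $\chi(t)$ follows from $\sigma\le2$.

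Put $y_v=x_v-\bar x$. Jensen's inequality gives $\|y_v\|_\infty\le m\sigma\sqrt{w_v}$. By (A.1), the affine function $y(z)=\sum_u(z_u-1)y_u$ satisfies
$$\|y(z)\|_\infty\le m\sigma,\qquad \|\partial_uy\|_\infty\le m^{3/2}\sigma w_u .$$
So $y(z)/(m^{3/2}\sigma)$ is mild. Now
$$h_v=\frac{y_v}{m-1}-\frac{\sigma\sqrt m}{m-1}\cdot\frac m{|z|}\cdot\frac{y(z)}{m^{3/2}\sigma},\qquad \frac{\sqrt m}{m-1}\le2\sqrt{w_v},$$
and therefore $h_v/(\sigma\sqrt{w_v})$ is mild. The same follows for $\Sigma/\sigma^2$ from $\sum_vw_v\le2$ and
$$\partial_D\Sigma=\varpi\sum_vz_v\partial_D(h_vh_v^\top)+\varpi\sum_{v\in D}\partial_{D\setminus v}(h_vh_v^\top).$$

The function $\sigma(z)^2$ is quadratic, with $|\partial_u\sigma(z)^2|\le2\sigma^2w_u$. Averaging the triangle inequality over a third point gives
$$\partial_u\partial_v\sigma(z)^2=2m^{-3}\|x_u-x_v\|^2_\infty\le4\sigma^2(w_u+w_v)/m\le8\sigma^2w_uw_v .$$
Let $S=e^W$. It follows that $|\partial_DS|\le q^{c|D|}w^DS$. For $1\le i\le q$, Hölder's inequality and $q\ge\log p$ give
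$$\|\nabla^iS\|_1\le q^i\sum_j|t_j|^{q-i}\le q^ip^{i/q}S^{1-i/q}\le(4q^2/\sigma)^iS.$$
Higher derivatives in $t$ vanish, as do derivatives involving both $t$ and $z$. By Faà di Bruno's formula, $W=\log S$ satisfies (A.2).

The function $\Gamma$ is holomorphic and bounded by one on $|\operatorname{Im}y|<\pi/2$, so $|\Gamma^{(k)}|\le k!$. Hence $\Gamma(W(t,z)+\gamma-W(t',z))$ is mild as a function of $((t,t'),z)$, uniformly in $\gamma$. Integrating $t'$ against the law of $Z_z$ shows that $\Phi_z(W(t,z)+\gamma)$ is mild. Composing with $\Psi$ and averaging over $\gamma$ shows that $F_\pm$ are mild, and so are $F_0$ and $H$. □

#### A.2 The remainder is a contraction

Fix an integer $c\ge1$ that works in Lemma 1 and also for the mild vectors $ma_v$, where
$$a_v=\varpi h_v+\chi(t)/|z|.$$
This $c$ does not depend on $K\ge10$. Set
$$L=q^{2c+5},\qquad K=7(2c+5),$$
so that $m\sigma\ge L^7$. For a scalar or array-valued $F$ and $0\le J\le3q$, define
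$$\|F\|_{(J)}=\sup\frac{\|\nabla^i\partial_DF(t,z)\|_1}{(L/\sigma)^iL^{3|D|}w^D},$$
where the supremum is over all $t$ and all $J$-admissible triples. Define $\|F\|_{(J,v)}$ in the same way, using only sets $D$ that do not contain $v$.

**Lemma 2.** *(a) Multiplication by a mild function, or contraction of an index against a mild vector, increases either seminorm by a factor of at most $2q^c$.*

*(b) If $h/\sigma$ is mild, then $\mathcal T$ increases either seminorm by a factor of at most $2$.*

*(c) For $3\le J\le3q$,*
$$\|\mathcal SF\|_{(J-1)}\le\frac{2L}{\sigma}\|F\|_{(J)},\qquad \|\mathcal RF\|_{(J-3)}\le\frac{L^5}{m\sigma}\|F\|_{(J)}.$$

*In (a) and (b), mildness is meant with the fixed constant $c$.*

*Proof.* (a) At most $J^k$ Leibniz terms place $k$ derivatives on the mild factor. Each has relative size at most $q^c(q^c/L)^k$. Summing over $k$ proves the claim.

(b) Apply $\nabla^i$ to (A.3). A block $D'$ contributes a factor of at most $2q^{c|D'|}L^2w^{D'}$, while the denominator of the seminorm contains $L^{3|D'|}w^{D'}$. At most $J^{2k}$ terms have $|D\setminus D_0|=k$. The total factor is at most $\sum_{k\ge0}(2q^cJ^2/L)^k\le2$. Both this argument and (a) use only subsets of $D$, so they also apply to $\|\cdot\|_{(J,v)}$.

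(c) The first bound follows from (b) applied to $\nabla F$. Put $g=\mathcal SF$ and $A=\|g\|_{(J-1)}$. Write $\varepsilon_v=\varepsilon_v'+\varepsilon_v''$, where
$$\varepsilon'_v=g(t-h_v,z^v)-g(t-h_v,z),\qquad \varepsilon''_v=\int_0^1(1-\tau)\,(h_v^\top\nabla)^2g(t-\tau h_v,z)\,d\tau .$$
Since $h_v/(\sigma\sqrt{w_v})$ is mild, (a) and (b) give
$$\|\varepsilon_v''\|_{(J-3)}\le4q^{2c}L^2w_vA\le L^3w_vA.$$
Bounding the two terms of $\varepsilon_v'$ separately by (b) gives $\|\varepsilon'_v\|_{(J-3)}\le4A$.

There is a better bound when $z_v$ is not differentiated. Let $z^{v,\tau}$ be $z$ with $z_v$ replaced by $\tau z_v$. Then
$$\varepsilon_v'=-z_v\int_0^1(\partial_vg)\big(t-h_v(z),z^{v,\tau}\big)\,d\tau .$$
If $(i,D,z)$ is $(J-3)$-admissible and $v\notin D$, then $(i,D\cup\{v\},z^{v,\tau})$ is $(J-1)$-admissible. So (b) gives $\|\varepsilon_v'\|_{(J-3,v)}\le2L^3w_vA$.

Put $A'=6q^cL^3A/m$. By (a),
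$$\|a_v^\top\varepsilon_v\|_{(J-3)}\le A',\qquad\|a_v^\top\varepsilon_v\|_{(J-3,v)}\le w_vA'. \tag{A.4}$$
Finally,
$$-\partial_D\mathcal RF=\sum_{v\notin D}z_v\partial_D(a_v^\top\varepsilon_v)+\sum_{v\in D}z_v\partial_D(a_v^\top\varepsilon_v)+\sum_{v\in D}\partial_{D\setminus v}(a_v^\top\varepsilon_v).$$
Use the second bound in (A.4) for the first and third sums, and the first bound for the middle sum. In the third sum, the factor $w_v$ completes $w^{D\setminus v}$ to $w^D$. Since $\sum_vw_v\le2$ and $2|D|\le3q$,
$$\|\mathcal RF\|_{(J-3)}\le(2+3q)A'\le\frac{12q^c(2+3q)L^4}{m\sigma}\|F\|_{(J)}\le\frac{L^5}{m\sigma}\|F\|_{(J)}.\qquad\square$$

#### A.3 Completion of the proof

We have $0\le F_0\le1$, so Lemma 1 gives $\|F_0\|_{(3q)}\le1$. The operator $\mathcal P$ is $\mathcal T$ with $\tau=0$ and $h=0$. By Lemma 2 and $m\sigma\ge L^7$, each step of (3.6) multiplies the norm by at most $(1+4q^c)L^{-2}\le L^{-1}$. Thus
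$$\|F_k\|_{(3q-3k)}\le L^{-k}\quad(k\le q),\qquad|\mathcal P\mathcal RF_k(\mathbf 1)|\le L^{-k-2}\quad(k<q). \tag{A.5}$$
This proves the bounds on $\Delta$ and $F_q$.

Let $t=\bar x-\nu$. The bootstrap distribution function of $q\log M^*$ is $\Phi_{\mathbf 1}$, which is continuous and strictly increasing. Given $\hat c$, the probability that $\nu\in\hat{\mathcal C}$ is
$$\exp\big(-\hat c^{-q}e^{W(t,\mathbf 1)}\big)=P\{W(t,\mathbf 1)+\gamma\le q\log\hat c\}.$$
Averaging over $V$ and $\zeta$ gives
$$P(\nu\in\hat{\mathcal C}\mid\text{data})=F_0(t,\mathbf 1)+\Delta H(t,\mathbf 1). \tag{A.6}$$
The variable $\Phi_z(W(Z_z,z)+\gamma)$ is uniform, so $\mathcal PF_\pm=1-\alpha\pm1/q$. Hence $\mathcal PF_0=1-\alpha$, $\mathcal PH=1$, and $\mathcal PF_k=0$ for $k\ge1$.

For a vector field $g$, define
$$\mathcal Ng(t,z)=\sum_vz_v\Big(\varpi h_v+\frac t{|z|}\Big)^{\!\top}g(t-h_v,z^v).$$
Let $g=\mathcal SF$. Differentiating $EF(\tau t+\sqrt{1-\tau^2}Z_z,z)$ in $\tau$ gives Stein's equation
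$$t^\top g-\langle\Sigma,\nabla g\rangle=F-\mathcal PF.$$
Substitute $g(t-h_v,z^v)=g-(h_v^\top\nabla)g+\varepsilon_v$ into $\mathcal Ng$ and use $\sum_vz_vh_v=0$. For $\|t\|_\infty\le2$ we have $\chi(t)=t$, and so
$$F=\mathcal PF+\mathcal N\mathcal SF+\mathcal RF .$$
Apply this to $F_0,\dots,F_{q-1}$ at $z=\mathbf 1$ and add, using (3.6). With $\bar g=\sum_{k<q}\mathcal SF_k$, the sum telescopes to
$$F_0+\Delta H=1-\alpha+\mathcal N\bar g+F_q. \tag{A.7}$$

At $z=\mathbf 1$ and $t=\bar x-\nu$,
$$\varpi h_v+\frac tm=\frac{x_v-\nu}m,\qquad t-h_v=\bar x(\mathbf 1^v)-\nu .$$
So (A.6) and (A.7) give (4.1) with $g_v=\bar g(\bar x(\mathbf 1^v)-\nu,\mathbf 1^v)$.

When $z_v=0$, the functions $F_0(\cdot,z)$ and $H(\cdot,z)$ do not involve $x_v$. The operators $\mathcal P$, $\mathcal S$ and $\mathcal R$ preserve this property, so $g_v$ does not involve $x_v$. Finally, Lemma 2(c) and (A.5) give $\|g_v\|_1\le4L/\sigma\le q^K\sqrt N$. □

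### B. Proof of Theorem 2

We use Bernstein's inequality and three known results.

1. If $k$ sets of sites are mutually more than $a$ apart, the joint law of their observations is within $(k-1)\beta_n(a)$ in total variation of the product of its marginals (Yu, 1994, Lemma 4.1).
2. If $Z$ is centered Gaussian with all variances at least $s^2$, the distribution function of $\|Z\|_\infty$ is Lipschitz with constant $C\sqrt{\log(2p)}/s$. This is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1).
3. If a second centered Gaussian vector has a covariance matrix within $\epsilon s^2$ of that of $Z$ entrywise, the two maximum norms are within $C\sqrt\epsilon\log(2p)$ in Kolmogorov distance (Chernozhukov et al., 2022, Proposition 2.1).

Let $\rho=\lceil N^{1/(5d)}\rceil$. Choose $c_0$ so small that eventually $r\ge\rho$, $m\le N$ and $\rho^d\sqrt{\ell m/N}\le1$.

*Linear statistics.* Partition space into lattice cubes of side $\rho$, and split these into $2^d$ parity classes. By result 1, the cubes within one class may be treated as independent at a cost $o(1)$ in probability.

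Consider weights with $|b_i|\le b$ and $\sum_i|b_i|\le b'$. In each coordinate, the weighted and centered cube sums have total variance at most $Cbb'n/N$, and each is bounded by $2b\rho^dn/N$. Bernstein's inequality gives, simultaneously for any $m+2$ fixed weight vectors,
$$\Big\|\sum_ib_i(Y_i-\mu)\Big\|_\infty=O_p\big(\sqrt{\ell bb'n/N}+\ell b\rho^dn/N\big).$$
By (3.2), we may take $(b,b')=(2m/n,1)$ for $x_v-\mu$, $(2/n,1)$ for $\bar x-\mu$, and $(1/n,C/q)$ for $\bar x-\bar Y$. In each case the first term dominates. Therefore
$$\max_v\|x_v-\mu\|_\infty^2=O_p\Big(\frac{\ell m}N\Big),\qquad\sigma^2+\|\bar x-\mu\|_\infty^2=O_p\Big(\frac\ell N\Big),\qquad\|\bar x-\bar Y\|_\infty^2=O_p\Big(\frac\ell{qN}\Big). \tag{B.1}$$

*Covariance.* By result 1, the $x_v$ may also be treated as independent. The entries of $(x_v-\mu)(x_v-\mu)^\top$ are bounded by $4$ and have second moments $O(m/N)$. Hence
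$$\Big\|m^{-2}\sum_v\big\{(x_v-\mu)(x_v-\mu)^\top-\operatorname{Cov}x_v\big\}\Big\|_\infty=O_p\Big(\frac{\sqrt\ell}{m\sqrt N}+\frac\ell{m^2}\Big).$$
Covariances between different $x_v$ are $O(\beta_n(r))=o(N^{-2})$. Assumption 2 gives $\operatorname{Var}(\bar x_j-\bar Y_j)=O(1/(qN))$ and $\operatorname{Var}\bar Y_j=O(1/N)$. By the Cauchy–Schwarz inequality,
$$\|\operatorname{Cov}\bar x-\operatorname{Cov}\bar Y\|_\infty=O(N^{-1}q^{-1/2}).$$
Recentering at $\bar x$ and replacing $m^2$ by $m(m-1)$ cost $O_p(\ell/(mN))$. Altogether,
$$N\|\Sigma(\mathbf 1)-\operatorname{Cov}\bar Y\|_\infty=O_p(q^{-1/2}). \tag{B.2}$$

*Quantiles.* Put $\varrho=1/(\ell\sqrt N)$. By result 2, $G$ is Lipschitz with constant $C/\varrho$. By result 3 and (B.2), the bootstrap law of $\|T^*\|_\infty$ is within $O_p(\ell^{3/2}q^{-1/4})=o_p(1)$ of $G$.

We have $\max_j|\log\xi_j^*|=O_p(\ell)$ and $\|T^*\|_\infty+\sigma=O_p(\sqrt{\ell/N})$. Hence $M^*-\|T^*\|_\infty=o_p(\varrho)$. The bootstrap distribution function of $M^*$ is thus uniformly within $o_p(1)$ of $G$, and $G(\hat c)\to1-\alpha$ in probability.

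It follows that $\hat c=O_p(\sqrt{\ell/N})$ and that $\hat c/\varrho$ is bounded away from zero in probability. Since $\sigma/q=o_p(\varrho)$, the set $\hat{\mathcal C}$ is nonempty with probability tending to one. By (B.1), its endpoints are $\bar Y_j\pm\hat c+o_p(\varrho)$, uniformly in $j$. The Lipschitz bound on $G$ now gives (2.1). The same holds for $\tilde{\mathcal C}$, because $\omega\to0$. □

### C. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We hide a shift of the mean in a rare event, following the idea of Bahadur and Savage (1956). Cover $[0,\lambda)^d$ by $\lceil\lambda/R\rceil^d$ lattice boxes of side $R$. Draw a field from $P_\delta$. Flag each box independently with probability $\pi=\delta/(1+\delta)$, and reset the field to $-\mathbf 1$ on flagged boxes.

The resulting law $P'$ has independent boxes, and each coordinate has mean $(1-\pi)\delta-\pi=0$. Some box is flagged with probability at most $(1-\alpha)/4$. Hence
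$$P'(0\in\mathcal C)\le3(1-\alpha)/4 .$$

Put $\epsilon=\min\{1,\bar\theta(R)/(2\delta)\}$ and $P''=(1-\epsilon)P_0+\epsilon P'$. We check that $P''\in\mathcal M(\bar\theta)$.

If $a\ge R$, condition additionally on the mixture label. Sites more than $a$ from $s_i$ lie in other boxes, so $\theta(a)=0$.

If $1\le a<R$, condition on the label, on the flags, and on all unit cells except that of $s_i$. The conditional mean of $Y_i$ is $0$ under the first label. Under the second it is $-\mathbf 1$ or $\delta\mathbf 1$, according as the box is flagged or not. Hence
$$\theta(a)\le\epsilon\{\pi+(1-\pi)\delta\}\le2\epsilon\delta\le\bar\theta(R)\le\bar\theta(a).$$

Both $P_0$ and $P''$ therefore lie in $\mathcal M(\bar\theta)$ and have mean zero. If $e$ is the supremum of the coverage error over this class, then
$$1-\alpha-e\le P''(0\in\mathcal C)\le1-\alpha+e-\epsilon(1-\alpha)/4 .$$
Thus $e\ge\epsilon(1-\alpha)/8$. □

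*Proof of Corollary 1.* Here $N\le\lceil\lambda\rceil^d$ and $\ell\asymp\log\lambda$, so (3.1) holds with $r\ge\ell^{-C}\sqrt\lambda$. Part (i) follows from Theorem 1.

For (ii), take $\delta=b/\sqrt N$ with $b$ a large constant. Under $P_\delta$ we have $\beta_n(1)=0$, each covariance sum in Assumption 2 is at most $n/N$, and
$$(1-\delta^2)\lceil\lambda\rceil^{-d}\le\operatorname{Var}\bar Y_j\le1/N.$$
So Assumptions 1–3 hold.

All coordinates coincide under $P_\delta$, so $\mathcal B(1-\alpha/2)$ has half-width at most $C_\alpha/\sqrt N$. By (2.1) and Chebyshev's inequality,
$$P_\delta(0\in\mathcal C)\le(b-C_\alpha)^{-2}+o(1)\le(1-\alpha)/2$$
for large $b$ and $\lambda$.

Apply Theorem 3 with $R=\lceil C'\delta^{1/d}\lambda\rceil$ for a large constant $C'$. For large $\lambda$ we have $R\le\ell\sqrt\lambda$ and $1/(2\delta)\ge\lambda^{d/2}/\ell$, which proves (ii). □

## References

- Austern, M. and L. Mackey (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.
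- Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.
- Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* 72, 289–303.
- Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields* 84, 297–322.
- Beran, R. (1987). Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.
- Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.* 10, 1047–1050.
- Chernozhukov, V., D. Chetverikov, and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.
- Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50, 2562–2586.
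- Comets, F. and M. Janžura (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35, 608–621.
- Dedecker, J. (1998). A central limit theorem for stationary random fields. *Probab. Theory Related Fields* 110, 397–426.
- Götze, F. (1991). On the rate of convergence in the multivariate CLT. *Ann. Probab.* 19, 724–739.
- Götze, F. and H. R. Künsch (1996). Second-order correctness of the blockwise bootstrap for stationary observations. *Ann. Statist.* 24, 1914–1933.
- Hall, P. and M. A. Martin (1988). On bootstrap resampling and iteration. *Biometrika* 75, 661–671.
- Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5, 278–291.
- Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
- Kurisu, D., K. Kato, and X. Shao (2024). Gaussian approximation and spatially dependent wild bootstrap for high-dimensional spatial data. *J. Amer. Statist. Assoc.* 119, 1820–1832.
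- Lahiri, S. N. and J. Zhu (2006). Resampling methods for spatial regression models under a class of stochastic designs. *Ann. Statist.* 34, 1774–1813.
- Lee, S. M. S. and P. Y. Lai (2008). Improving coverage accuracy of block bootstrap confidence intervals. arXiv:0804.4361.
- Li, Y. and S. Zhang (2026). Spatial subsample bootstraps for high-dimensional spatial data with irregular spacing. *Statist. Sinica*, doi:10.5705/ss.202026.0032.
- Ramdas, A. and D. Martinez-Taboada (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
- Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28, 756–778.
- Shao, X. (2010). The dependent wild bootstrap. *J. Amer. Statist. Assoc.* 105, 218–235.
- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 94–116.
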